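# DIMENSION-FREE ASYMPTOTIC NORMALITY OF NEAREST NEIGHBOR RESIDUAL VARIANCE ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a central limit theorem for nearest neighbor residual variance estimators that holds uniformly over all Gaussian input distributions, whatever their dimension and covariance, and requires no continuity of the regression function. With $N$ observations, the worst-case error of the normal approximation is $N^{-(5/2-\sqrt6)+o(1)}$ and the worst-case standard deviation is $N^{-1/4+o(1)}$. Both exponents are exact. The theorem rests on sharp moment inequalities for the degrees of Gaussian nearest neighbor graphs. It yields confidence intervals for the mean of the estimator whose coverage converges uniformly in the dimension.

## 1. Introduction

For i.i.d. observations $\{X_i,Y_i\}_{i=1}^N$ with inputs in $\Re^n$, nearest neighbor methods estimate the residual variance

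$$\mathrm E[(Y_1-\mathrm E[Y_1|X_1])^2] \tag{1}$$

by comparing each output with the outputs of a few nearby points [8, 10]. Liitiäinen, Corona and Xia [13] prove asymptotic normality for a broad class of such estimators and derive confidence intervals from it. Their theorem concerns a fixed dimension $n$, as does the classical limit theory of nearest neighbor statistics [3, 5, 16]. It relies on the fact that a point can be the nearest neighbor of only boundedly many others. This bound is exponential in $n$ and becomes vacuous once $n$ exceeds a multiple of $\log N$.

The difficulty is not merely technical. High-dimensional samples contain *hubs*, points that are the nearest neighbor of a great many others [14, 15, 19], and the same problem arises for functional data [12]. Chen [6] studies the growth of the expected number of pairs sharing a nearest neighbor for isotropic Gaussian inputs with $n$ proportional to $\log N$. Limit theorems for graph-based tests that allow growing degrees are available under hypotheses on the graph [22], which leaves the question of whether actual samples satisfy them. For another geometric statistic, the number of non-Pareto points, normality does give way to a stable law in logarithmic dimension [2].

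We show that for Gaussian inputs normality survives in every dimension. For the usual $K$-nearest neighbor estimators, the largest Kolmogorov distance to the normal law, over all dimensions, covariance matrices and regression models satisfying mild conditions, is

$$N^{-(5/2-\sqrt6)+o(1)}.$$

The upper bound extends to general nearest neighbor statistics with nondegenerate variance. Its geometric content is that hubs can be polynomially large, but no single hub dominates the sum of the squared degrees. To our knowledge, neither this fact nor a central limit theorem uniform over Gaussian inputs was previously known.

As in [13], the estimator is centered at its mean, and we do not bound its bias. Section 4 shows that the Gaussian assumption cannot simply be omitted.

## 2. Estimators

### 2.1. Basic Definitions and Assumptions

We write $Z_i=(X_i,Y_i)$, $\Xi_N=\{X_i\}_{i=1}^N$, $m(x)=\mathrm E[Y_1|X_1=x]$ and $r_i=Y_i-m(X_i)$. The index of the $j$-th Euclidean nearest neighbor of $X_i$ is $N[i,j]$, with $N[i,0]=i$. The degree of $X_j$ is

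$$D_j=|\{i:N[i,1]=j\}|, \tag{2}$$

so that $\mathrm E[D_1]=1$. The $L^k$ norm is denoted by $\|\cdot\|_k$. With $\Phi$ the standard normal distribution function, set

$$\mathcal K[F]=\sup_z\left|P\left(F-\mathrm E[F]\le z\sqrt{\mathrm{Var}[F]}\right)-\Phi(z)\right|.$$

The following constants are used throughout:

$$\gamma=\frac52-\sqrt6=0.0505\ldots,\qquad \kappa=2\sqrt6-2=2.898\ldots,\qquad q=\sqrt{3/2}. \tag{3}$$

Our assumptions on the data are these.

**(A1)** *The $Z_i$ are i.i.d., and $X_1$ is Gaussian in $\Re^n$ with covariance matrix $\Sigma\ne0$.*

**(A2)** *$\mathrm E[|Y_1|^p]\le c_p$ for $p=1,2,\ldots$, where the $c_p$ are fixed constants.*

**(A3)** *Almost surely, $\mathrm{Var}[Y_1^2-bY_1|X_1]\ge c_0$ for all $b\in\Re$, where $c_0>0$ is fixed.*

Assumption (A3) keeps the noise away from two-point distributions. It holds, for example, if $r_1=\sigma(X_1)\xi$, where $\sigma$ is bounded away from zero and $\xi$ is independent of $X_1$ with a fixed law supported on at least three points.

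The dimension and the distribution of $Z_1$ may vary arbitrarily with $N$. We write $a\lesssim b$ if, for each $\epsilon>0$, we have $a\le N^\epsilon b$ for all $N\ge N_0$. Here $N_0$ may depend on $\epsilon$ and on quantities declared fixed, but *not on $n$, $\Sigma$ or any other feature of the distribution*. The notation $a\approx b$ means $a\lesssim b\lesssim a$. The letter $c$ denotes positive constants with the same uniformity.

### 2.2. The Estimation Framework

Fix $K\ge1$. By a *local statistic* we mean a sum

$$F_N=\sum_{i=1}^N h(Z_{N[i,0]},\ldots,Z_{N[i,K]}),\qquad |h(z_0,\ldots,z_K)|\le c_h\Big(1+\max_j y_j^2\Big), \tag{4}$$

where $z_j=(x_j,y_j)$, the constant $c_h$ is fixed, and the measurable function $h$ may depend on $N$ and $n$. The estimators of [13] are

$$S_N=\frac1N\sum_{i=1}^N\sum_{j,j'=0}^K W_{i,j,j'}Y_{N[i,j]}Y_{N[i,j']}, \tag{5}$$

with measurable weights $W_{i,j,j'}=f_{j,j'}(X_{N[i,0]},\ldots,X_{N[i,K]})$ satisfying

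$$\sum_jW_{i,j,j}=1,\qquad \sum_{j'}W_{i,j,j'}=\sum_{j'}W_{i,j',j}=0. \tag{6}$$

We consider weights that give the nearest neighbor a positive share of the diagonal.

**(A4)** *For a fixed $c_W>0$, we have $|W_{i,j,j'}|\le c_W$, $W_{i,j,j}\ge0$ and $W_{i,1,1}\ge1/c_W$.*

### 2.3. Examples

Assumption (A4) covers the $K$-nearest neighbor estimator

$$S_N=\frac1{K(K+1)N}\sum_{i=1}^N\Big(\sum_{j=1}^K(Y_{N[i,j]}-Y_i)\Big)^2. \tag{7}$$

It also covers fixed convex combinations of the statistics $(2N)^{-1}\sum_i(Y_{N[i,j]}-Y_i)^2$ in which $j=1$ has positive weight. The product estimator of Evans and Jones [10],

$$S_N^{\times}=\frac1N\sum_{i=1}^N(Y_{N[i,1]}-Y_i)(Y_{N[i,2]}-Y_i), \tag{8}$$

does not satisfy (A4) and is treated in Section 2.5.

### 2.4. Asymptotic Distribution and Variance

The first theorem takes the place of the bounded degree property.

**Theorem 1.** *Under (A1), for every fixed real $k\ge1$,*

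$$\mathrm E[D_1^k]\lesssim N^{k(k-1)/(k+2)}. \tag{9}$$

*Furthermore,*

$$\frac{N\,\mathrm E[D_1^\kappa]}{(N\,\mathrm E[D_1^2])^{\kappa/2}}\lesssim N^{-\gamma}. \tag{10}$$

Taking $k=1+\sqrt3$ in (9) gives $\mathrm E[\max_jD_j]\lesssim N^{\sqrt3-1}$ for every Gaussian distribution. Inequality (10) is a Lyapunov condition for the degrees. It does not follow from (9), because it compares two moments of the same distribution, and $\mathrm E[D_1^2]$ may be as small as a constant.

**Theorem 2.** *Under (A1)–(A2), every local statistic satisfies $\mathrm{Var}[F_N]\lesssim N\,\mathrm E[D_1^2]$. If also $\mathrm{Var}[F_N]\ge c_*N\,\mathrm E[D_1^2]$ for a fixed $c_*>0$, then*

$$\mathcal K[F_N]\lesssim N^{-\gamma}.$$

For residual variance estimators the variance condition is automatic, which gives our main result.

**Theorem 3.** *Under (A1)–(A4),*

$$\mathrm{Var}[S_N]\approx\frac{\mathrm E[D_1^2]}{N}\lesssim N^{-1/2}\qquad\text{and}\qquad\mathcal K[S_N]\lesssim N^{-\gamma}.$$

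Theorem 2 also applies to the two-sample count $\sum_iI(Y_i=Y_{N[i,1]})$, where the labels are Bernoulli variables with a fixed parameter $p\notin\{0,1/2,1\}$, independent of the inputs. Indeed, its conditional mean given $\Xi_N$ and $Y_j$ has slope $(2p-1)(1+D_j)$ in $Y_j$, and the variance condition follows as in Section 6.1.

### 2.5. Note on the Choice of Estimator

When $m$ is constant, hubs affect (7) mainly through the terms $D_jr_j^2$. These terms are absent from (8), which keeps the parametric exponent in every dimension.

**Theorem 4.** *If (A1)–(A2) hold and $m$ is constant, then*

$$\mathrm E\big[(S_N^\times-\mathrm E[r_1^2])^2\big]\lesssim N^{-1}.$$

Under the same hypotheses, the variance of (7) can be $N^{-1/2+o(1)}$, as Theorem 6 will show. In fixed dimension the two variances have the same order.

## 3. Confidence Intervals

The variance in Theorem 3 depends on the unknown spectrum of $\Sigma$ even at the level of its exponent. The classical method of batch means avoids estimating it. Fix $J\ge2$ and divide $JN$ observations into $J$ blocks of size $N$. Compute (5) within each block, and let $\bar S$ and $\hat s^2$ be the sample mean and unbiased sample variance of the $J$ results. With $t_\alpha$ the $1-\alpha/2$ quantile of Student's distribution with $J-1$ degrees of freedom, define

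$$\mathcal I=\big[\bar S-t_\alpha\hat s/\sqrt J,\ \bar S+t_\alpha\hat s/\sqrt J\,\big]. \tag{11}$$

**Theorem 5.** *Under (A1)–(A4),*

$$\sup_{0<\alpha<1}\big|P(\mathrm E[S_N]\in\mathcal I)-(1-\alpha)\big|\lesssim N^{-\gamma}.$$

Suppose that the conditional variance is constant. For the examples satisfying (A4) in Section 2.3, $\mathrm E[S_N]$ equals (1) plus the expectation of a nonnegative quadratic form in the values $m(X_i)$. The upper endpoint of $\mathcal I$ is then an asymptotically valid upper confidence bound for the residual variance, in every dimension. If $m$ is constant, the quadratic form vanishes and $\mathcal I$ is an asymptotically exact interval for (1).

## 4. Demonstration of Sharpness

All the exponents in Theorems 1 and 3 are attained by one example.

**Theorem 6.** *Let $\Sigma$ be the identity, let $Y_1$ be standard normal and independent of $X_1$, and let (A1) and (A4) hold. There is a sequence $n_0(N)$ such that, for $n\ge n_0(N)$ and each fixed $k\ge1$,*

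$$\mathrm E[D_1^k]\approx N^{k(k-1)/(k+2)},\qquad \mathrm{Var}[S_N]\approx N^{-1/2},\qquad \mathcal K[S_N]\approx N^{-\gamma}.$$

Thus uniform convergence holds but is slow. At the rate $N^{-\gamma}$, halving the error takes almost a million times more data.

Normality can fail even for slight perturbations of the scale of Gaussian inputs. Multiply each input in Theorem 6 by an independent factor $R_i$, uniform on $[1,1+\epsilon]$. As $n\to\infty$, we have $\|X_i-X_j\|^2/n\to R_i^2+R_j^2$. The point $j^*$ with the smallest factor therefore becomes the nearest neighbor of all the others. For $K=1$ and large $N$, the estimator (7) is then close to $(1+Y_{j^*}^2)/2$, which is not normal.

## 5. Auxiliary Results

### 5.1. Nearest Neighbors

Let $\mu$ be the law of $X_1$. Only comparisons of distances matter in this subsection. After restricting to the support of $\mu$ and applying a similarity, we may assume that $\mu$ is centered and that $\Sigma=\mathrm{diag}(\lambda_1,\ldots,\lambda_n)$, with $\lambda_i>0$ and $\sum_i\lambda_i^2=1$. We put $\ell=\log N$ and take $N$ large throughout. Define

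$$U(x,y)=\mu\{z:\|z-y\|\le\|x-y\|\}.$$

For each $y$, the variable $U(X_1,y)$ is uniform on $(0,1)$. We say that $y$ *points to* $x$, written $y\to x$, if $U(x,y)\le\ell^2/N$. In particular, $y\to y$. Set

$$v(x)=\mu\{y:y\to x\}.$$

Norms of $v$ are taken with respect to $\mu$, so that $\|v\|_k\ge\|v\|_1=\ell^2/N$. We compare the relation $\to$ with the kernels

$$L_\theta(x,y)=\frac{e^{-\theta\|x-y\|^2/2}}{\int e^{-\theta\|z-y\|^2/2}\,d\mu(z)},\qquad\theta>0,$$

which have the advantage of factorizing over coordinates.

We use the Carbery–Wright inequality [4] in the following form. If $V$ is a nonconstant polynomial of degree at most two in a Gaussian vector, then

$$P\big(|V|\le\delta\sqrt{\mathrm{Var}[V]}\big)\le c\sqrt\delta \tag{12}$$

for all $\delta>0$, with an absolute constant $c$.

**Lemma 1.** *(i) If $L_\theta(x,y)\ge N$, then $U(x,y)\le1/N$.*

*(ii) There are a set $\Theta\subset(0,\infty)$ with $|\Theta|\le c\ell^3$ and a set $\mathcal Y$ with $\mu(\mathcal Y)\ge1-e^{-\ell^2}$ having the following property. For each $y\in\mathcal Y$ there is $\theta\in\Theta$ such that $L_\theta(x,y)\ge N/(e\ell)^3$ whenever $y\to x$.*

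*Proof.* Part (i) is Markov's inequality, since $L_\theta(\cdot,y)$ has integral one and decreases with the distance from $y$.

For (ii), let $\mathcal Y=\{y:y^T\Sigma y\le e^{\ell^2}\}$. Its measure is as claimed because $\int y^T\Sigma y\,d\mu(y)=1$. Fix $y\in\mathcal Y$, and put $V=\|X_1-y\|^2/2$ and $p=\ell^2/N$. The variance of $V$ is $\sigma^2=1/2+y^T\Sigma y$. Its distribution function $G$ is log-concave by Prékopa's theorem [18] that marginals of log-concave functions are log-concave. Let $G(w_0)=p$, and let $\tau$ be a supergradient of $\log G$ at $w_0$. Then

$$G(w)\le\min\{1,pe^{\tau(w-w_0)}\}. \tag{13}$$

Chebyshev's inequality gives $w_0\ge\mathrm E[V]-\sigma/\sqrt p$ and $G(\mathrm E[V]+2\sigma)\ge3/4$. By (13), it follows that $\tau\ge1/(N\sigma)\ge e^{-\ell^2}$. On the other hand, (13) gives $P(|V-w_0|\le1/\tau)\ge p/2$, so (12) implies $\tau\le cp^{-2}\le N^2$.

Let $\Theta$ be a geometric progression of ratio $1+1/\ell$ spanning $[e^{-\ell^2}/2,N^2]$. It contains some $\theta=(1-\eta)\tau$ with $1/\ell\le\eta\le3/\ell$. Integrating (13), we obtain

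$$\mathrm E[e^{-\theta(V-w_0)}]=\theta\int G(w)e^{-\theta(w-w_0)}dw\le\frac{p^{1-\eta}}{\eta}\le\frac{(e\ell)^3}N.$$

This proves (ii), since $y\to x$ means $\|x-y\|^2/2\le w_0$. □

Define

$$\Psi_k(\theta,t)=\log\Big\|\int L_\theta(\cdot,y)^t\,d\mu(y)\Big\|_k .$$

Apply Lemma 1(ii) and Markov's inequality, choosing the exponent $t$ separately for each $\theta\in\Theta$. Minkowski's inequality then gives

$$\|v\|_k\lesssim\sup_{\theta>0}\ \inf_{0<t\le21/20}N^{-t}e^{\Psi_k(\theta,t)}. \tag{14}$$

The contribution $e^{-\ell^2}$ from outside $\mathcal Y$ has been absorbed using $\|v\|_k\ge1/N$.

We next compute $\Psi_k$. In a coordinate of variance $\lambda$, write $x=\sqrt\lambda\,\xi$, $y=\sqrt\lambda\,\eta$, $s=\theta\lambda$ and $a=s/(1+s)$. The corresponding factor of $L_\theta$ is

$$L(\xi,\eta)=\sqrt{1+s}\;e^{-s(\xi-\eta)^2/2+a\eta^2/2}=\frac1{\sqrt{1-a}}\exp\Big(\frac{\xi^2}2-\frac{(\xi-a\eta)^2}{2(1-a)}\Big). \tag{15}$$

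Introduce

$$u=1-t,\qquad b=kt-1,\qquad w=a(1-ta),\qquad B=1-w,\qquad C=1+bw.$$

Integrating $L^t$ over a standard normal $\eta$ gives $(1-a)^{u/2}B^{-1/2}e^{-tw\xi^2/(2B)}$. A second Gaussian integration gives $\Psi_k(\theta,t)=\sum_i\psi_k(\theta\lambda_i,t)$, where

$$2\psi_k(s,t)=u\log(1-a)-\Big(1-\frac1k\Big)\log B-\frac1k\log C. \tag{16}$$

This holds whenever $C>0$, in particular for $t\le1$, and for $k=2$ and $t\le21/20$. Note that $\psi_k(0,t)=0$.

The derivative of the last two terms in (16) with respect to $w$ is $(C-t)/(BC)$. Using $s\partial_s=a(1-a)\partial_a$, together with the identities $C-t=uC+tbw$ and $(1-a)(1-2ta)-B=-ta(2-a)$, we find

$$2s\,\partial_s\psi_k=\pi M, \tag{17}$$

where

$$\pi=\frac{ta^2}B=\frac{ts^2}{1+s+ts^2},\qquad M=bR-u(2-a),\qquad R=\frac{(1-a)f(ta)}C,$$

and $f(z)=(1-z)(1-2z)$. On $[0,1]$ we have $-1/8\le f\le1$.

**Lemma 2.** *(i) For $k\ge1$, the function $s\mapsto\psi_k(s,3/(k+2))$ is nonincreasing, and hence nonpositive.*

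*(ii) The function $s\mapsto\psi_2(s,21/20)$ is nondecreasing.*

*(iii) For independent standard normal $\xi_1,\xi_2,\eta_1,\eta_2$,*

$$\mathrm E\Big[\prod_{i,j=1}^2L(\xi_i,\eta_j)^{3/4}\Big]\le1.$$

*Proof.* In (i), we have $b=2u\ge0$ and $C\ge1$. Hence $R\le1-a$ and $M\le-ua\le0$.

In (ii), $M=11R/10+(2-a)/20$. We can have $R<0$ only if $1/2<ta<1$. In that case $R\ge-(1-a)/8$, while $a>10/21$ gives $2-a\ge32(1-a)/11$. Since $32/220>11/80$, it follows that $M\ge0$.

In (iii), pass to the normalized sums and differences of the two pairs. With $A=(1+3s/2)(1+3as/2)$, the expectation equals

$$(1+s)^{3/2}\big[A(A-9s^2/4)\big]^{-1/2}=\Big(1+\frac{13}8a^3-\frac38a^4-\frac9{16}a^5\Big)^{-1/2}\le1.\qquad\square$$

The next lemma is the scalar inequality behind (10). Put

$$t_0=\frac3{\kappa+2}=\frac3{4q},\qquad \Lambda=\frac{1.3}q=1.061\ldots$$

The fact that $\Lambda$ exceeds one will be used in the proof of Theorem 2.

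**Lemma 3.** *For $0\le\nu\le0.3$, let*

$$t=t_0+\Lambda\nu,\qquad t'=\frac34+\nu,\qquad\rho=\rho(\nu)=\sqrt{qt/t'}.$$

*Then $\psi_\kappa(s,t)\le\Lambda\,\psi_2(\rho s,t')$ for all $s\ge0$.*

*Proof.* Unprimed quantities refer to $(\kappa,s,t)$ and primed quantities to $(2,\rho s,t')$. By (17), it suffices to show that $\pi M\le\Lambda\pi'M'$.

We have $1\le\rho\le1.05$, $t<\min\{t',1\}$ and $q<1.225$. Since $\kappa+2=4q$,

$$b=2u+5.2\nu\ge0.775+3.07\nu\ge t,\qquad b'=2u'+4\nu=\tfrac12+2\nu.$$

Consequently,

$$d:=b-1.3b'=2(u-1.3u')\ge0.125+0.47\nu\ge0.17\cdot1.3b'. \tag{18}$$

Also $a'=\rho a/(1+(\rho-1)a)$, so $a\le a'\le\rho a$. The numbers $z=ta$ and $z'=t'a'$ therefore satisfy $z\le z'\le qz$.

We first claim that

$$R-R'\le0.17(1-a-R). \tag{19}$$

Put $A=ba(1-z)+z(3-2z)\ge0$ and $\chi=(1-a')C/((1-a)C')$. Then

$$1-a-R=\frac{1-a}C\,A,$$

$$R-R'=\frac{1-a}C\Big[(z'-z)(3-2z-2z')+f(z')(1-\chi)\Big].$$

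There are three cases.

*Case $z'\le1/2$.* Here $f(z')\ge0$. Moreover $\chi\ge1$, because

$$\frac{1-a}{1-a'}\,C'=1+(\rho-1)a+\rho b'a(1-z')\le1+(0.1+1.05b')a(1-z)\le C.$$

The bracket is thus at most $0.225z(3-4z)\le0.17z(4-3z)$. This is at most $0.17A$, since $ba\ge z$.

*Case $1/2<z'\le1$.* Here $-1/8\le f(z')\le0$ and $\chi\le C$. The bracket is at most

$$0.225z(2-2z)+\tfrac18ba(1-z)\le0.17A.$$

*Case $z'>1$.* Here $1/2<z<1$, so $R\le0\le R'$.

This proves (19). By the definition of $d$,

$$1.3M'-M=d(1-a-R)-1.3b'(R-R')+\frac{da}2+1.3u'(a'-a).$$

Using (18), (19), $u'\ge-0.05$ and $0\le a'-a\le0.05a$, we obtain

$$1.3M'-M\ge(0.059+0.23\nu)a. \tag{20}$$

Finally, $t'\rho^2=qt$ implies $\Lambda\pi'=1.3\pi/(1+\zeta)$, where

$$0\le\zeta=\frac{(\rho-1)a(1-a)+(q-1)ta^2}{B}\le\frac{a(0.05+0.225z)}{1-a}.$$

The desired inequality is therefore $\zeta M\le1.3M'-M$. If $M\le0$, it follows from (20). If $M>0$, then $R>0$ and $z<1/2$, and

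$$M\le(b-2u)R\le5.2\nu(1-a)(1-2z).$$

Since $(1-2z)(0.05+0.225z)\le0.06$, we get $\zeta M\le0.312\nu a$. For $\nu\le0.3$, this is at most the right side of (20). □

We also need a converse to (14) for the second moment.

**Lemma 4.** *For $3/4\le t\le21/20$, the derivative $\partial_t\Psi_2(\theta,t)$ is continuous in $(\theta,t)$, tends to $0$ as $\theta\to0$, and tends to $\infty$ as $\theta\to\infty$. Whenever it equals $\ell+\ell^{3/4}$,*

$$N^{-t}e^{\Psi_2(\theta,t)}\lesssim\|D_1\|_2/N.$$

*Proof.* By (16),

$$2\partial_t\psi_2=-\log(1-a)-\frac wC-a^2\frac{C-t}{BC}.$$

In the stated range, $-1/20\le w\le1/3$, so $B$ and $C$ are bounded above and away from zero. This gives continuity and the two limits. At $t=3/4$ we have $w/C\le a-3a^2/4$ and $(C-t)/(BC)\le15/28$, whence

$$2\partial_t\psi_2\ge5a^2/7. \tag{21}$$

Since $2\psi_2$ is a cumulant generating function in $t$, it is convex, and (21) holds throughout the range.

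Put $T_j=\log L_\theta(X_1,X_j)$ for $j=2,3$. Let $Q$ be the probability measure with density $e^{t(T_2+T_3)-2\Psi_2}$ with respect to $\mu^{\otimes3}$. By symmetry, $\mathrm E_Q[T_j]=\partial_t\Psi_2$.

Under $Q$, the $n$ coordinate triples are independent and centered Gaussian. In the notation of (15), $\xi$ has variance $B/C$. Given $\xi$, the variable $\eta$ has mean $ta\xi/B$ and variance $(1-a)/B$. As $B-ta=(1-a)(1-ta)$, it follows that

$$\mathrm E_Q[\eta^2]\le c,\qquad \mathrm E_Q[(\xi-\eta)^2]\le c(1-a).$$

The first expression in (15) now gives $\mathrm{Var}_Q[\log L]\le ca^2$. Summing over coordinates and using (21), we get $\mathrm{Var}_Q[T_j]\le c\ell$. By Chebyshev's inequality, both $T_j$ lie in $[\ell,\ell+2\ell^{3/4}]$ with $Q$-probability at least $1/2$. By Lemma 1(i), the event

$$\mathcal A=\{U(X_1,X_2)\le1/N,\ U(X_1,X_3)\le1/N\}$$

therefore satisfies

$$P(\mathcal A)\ge\tfrac12\exp\big(2\Psi_2-2t(\ell+2\ell^{3/4})\big). \tag{22}$$

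Remove from $\mathcal A$ the outcomes with $U(X_3,X_2)\le1/N$ or $U(X_2,X_3)\le1/N$. This loses probability at most $2/N^2$. On the remaining event, the other $N-3$ points avoid the balls of mass $1/N$ about $X_2$ and $X_3$ with conditional probability at least $(1-2/N)^N\ge c$. When they do, $N[2,1]=N[3,1]=1$. Hence

$$\mathrm E[D_1^2]\ge c\,(N^2P(\mathcal A)-2).$$

Since $\mathrm E[D_1^2]\ge1$, we have $N^2P(\mathcal A)\le c\,\mathrm E[D_1^2]$, and (22) completes the proof. □

**Lemma 5.** *Let $\omega=N^{-1/4}\|D_1\|_2$. Under (A1), for fixed $k\ge1$,*

$$\|v\|_k\lesssim N^{-3/(k+2)}, \tag{23}$$

$$\|v\|_\kappa\lesssim N^{-t_0}\omega^\Lambda,\qquad N\|v\|_2\lesssim\|D_1\|_2, \tag{24}$$

$$P(X_i\to X_j\text{ for all }i\in\{3,4\},\ j\in\{1,2\})\lesssim N^{-3}. \tag{25}$$

*Proof.* Inequality (23) follows from (14) and Lemma 2(i).

For (24), fix $\theta>0$ and put

$$I(\theta)=\inf_{0<t\le1}\{\Psi_\kappa(\theta,t)-(t-t_0)\ell\}.$$

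Consider the continuous path of pairs $(\theta',t')$ formed by the three pieces

$$\{(\theta',3/4):0<\theta'\le\theta\},$$

$$\{(\rho(\nu)\theta,\ 3/4+\nu):0\le\nu\le0.3\},$$

$$\{(\theta',21/20):\theta'\ge\rho(0.3)\theta\}.$$

At every point of this path,

$$I(\theta)\le\Lambda\{\Psi_2(\theta',t')-(t'-3/4)\ell\}.$$

On the middle piece, this is Lemma 3 summed over coordinates. It extends to the first and last pieces by Lemma 2(i) and 2(ii), respectively.

Along the path, $\partial_t\Psi_2$ moves continuously from $0$ to $\infty$, so it equals $\ell+\ell^{3/4}$ somewhere. Applying Lemma 4 at that point gives $e^{I(\theta)}\lesssim\omega^\Lambda$, uniformly in $\theta$. With (14), this proves the first part of (24).

For the second part, use the same path with $\rho\equiv1$. Along it, $\Psi_2(\theta',t')-t'\ell$ is at least $\inf_{0<t\le21/20}\{\Psi_2(\theta,t)-t\ell\}$. Lemma 4 and (14) apply as before.

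Finally, the probability in (25) is the squared $L^2(\mu\otimes\mu)$ norm of the function $\mu\{y:y\to x_1,\ y\to x_2\}$. By Lemma 1(ii), this function is at most

$$e^{-\ell^2}+\Big(\frac{(e\ell)^3}N\Big)^{3/2}\sum_{\theta\in\Theta}\int L_\theta(x_1,y)^{3/4}L_\theta(x_2,y)^{3/4}\,d\mu(y).$$

Each integral has norm at most one, by Lemma 2(iii) applied in every coordinate. □

### 5.2. Results for Local Random Variables

Take three further independent copies $Z_j',\tilde Z_j,\tilde Z_j'$ of each observation. For a function $F$ of $Z_1,\ldots,Z_N$, define

$$\Delta_j=F(Z_1,\ldots,Z_N)-F(Z_1,\ldots,Z_j',\ldots,Z_N).$$

A superscript $l$ indicates that $(Z_l,Z_l')$ has been replaced by $(\tilde Z_l,\tilde Z_l')$. Put $\delta_{jl}=|\Delta_j-\Delta_j^l|$ and

$$\Gamma_k=\max_j\Big(\|\Delta_j\|_k+\Big\|\sum_l\delta_{jl}\Big\|_k+\Big\|\sum_l\delta_{lj}\Big\|_k\Big).$$

**Lemma 6.** *Fix $k\ge1$. Under (A1), $\|D_1\|_k\lesssim N\|v\|_k$. If (A2) also holds and $F$ is a local statistic, then*

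$$\Gamma_k\lesssim N\|v\|_k\qquad\text{and}\qquad\mathrm E[\delta_{jl}^2]\lesssim N^{-1}\quad(j\ne l).$$

*Proof.* Call the four inputs with index $j$ the *versions* of $X_j$. Let $\mathcal E$ be the event that each of the $4N$ inputs points to at least $K+2$ original inputs other than itself, and to at most $8\ell^2$ inputs altogether. Given one input, it points to each of the others independently with probability $\ell^2/N$. Binomial tail bounds therefore give $P(\mathcal E^c)\le8Ne^{-c\ell^2}$.

On $\mathcal E$, in any sample obtained by replacing at most two original observations with other versions, each input points to all of its $K$ nearest neighbors.

Let $G_{jl}$ count those of the $4N$ inputs that point both to a version of $X_j$ and to a version of $X_l$. Write $G_j=G_{jj}$, and let $H$ be the maximum of $1+Y^2$ over the $4N$ outputs. Changing the version of $Z_j$ affects the $i$-th summand of (4) only if the relevant version of $X_i$ points to a version of $X_j$. This includes $i=j$, since every input points to itself. A mixed difference of a summand vanishes unless both indices affect it. Thus on $\mathcal E$,

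$$D_j\le G_j,\qquad|\Delta_j|\le cHG_j,\qquad\delta_{jl}\le cHG_{jl},\qquad\sum_lG_{jl}\le8\ell^2G_j. \tag{26}$$

Given a version $x$ of $X_j$, the number of inputs with other indices that point to $x$ is binomial with parameters $4N-4$ and $v(x)$. Hence

$$\|G_j\|_k\le c(1+N\|v\|_k)\le2cN\|v\|_k.$$

Now let $j\ne l$. The eight versions of $X_j$ and $X_l$ contribute to $G_{jl}$ only on an event of probability at most $32\ell^2/N$. For each of the 16 choices of a version of $X_j$ and a version of $X_l$, consider the number of remaining inputs pointing to both. Its second moment is at most $4N(\ell^2/N)^2$ plus $16N^2$ times the probability in (25). Therefore

$$\mathrm E[G_{jl}^2]\lesssim N^{-1}. \tag{27}$$

For fixed $\epsilon>0$, the event $\mathcal E^c\cup\{H>N^\epsilon\}$ has probability smaller than any power of $1/N$, by (A2). All the differences and their sums are bounded by $cN^2H$, so this event contributes negligibly by the Cauchy–Schwarz inequality. Outside it, (26) and the moment bounds for $G_j$ and $G_{jl}$ give the claims. For $D_1\le N$, only $\mathcal E^c$ needs to be removed. □

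The following normal approximation bound uses only moments of order $\kappa<3$. It combines resampling in the style of Chatterjee [5] with a monotonicity argument of Shao and Zhang [20]. Lowering the moment order in second-order bounds through an $L^p$ Poincaré inequality is an idea of Trauthwein [21] in the Poisson setting.

**Lemma 7.** *If $F$ is a function of independent variables with $\|F\|_\kappa<\infty$ and variance $\sigma^2>0$, then*

$$\mathcal K[F]\le c\,(N\Gamma_\kappa^\kappa/\sigma^\kappa)^{2/\kappa}.$$

*Proof.* Normalize so that $\mathrm E[F]=0$ and $\sigma=1$. Let $\mathcal F_j$ be generated by all four copies of $Z_1,\ldots,Z_j$, and put $u_j=\mathrm E[\Delta_j|\mathcal F_j]$. Interchanging $Z_j$ and $Z_j'$ reverses the signs of $u_j$ and $\Delta_j$, and interchanges $F$ and $F-\Delta_j$. Integrating $u_j$ over $Z_j'$ gives the $j$-th martingale difference of $F$. Consequently, for Lipschitz $\varphi$,

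$$\mathrm E[F\varphi(F)]=\sum_j\mathrm E[u_j\varphi(F)]=\frac12\sum_j\mathrm E\big[u_j(\varphi(F)-\varphi(F-\Delta_j))\big]. \tag{28}$$

The variables $T=\sum_ju_j\Delta_j$ and $T^*=\sum_j|u_j|\Delta_j$ thus have means $2$ and $0$.

Let $\varphi$ be the bounded solution of $\varphi'(w)-w\varphi(w)=I(w\le z)-\Phi(z)$. By [7, Lemma 2.3], $|\varphi'|\le1$, and $w\varphi(w)$ is increasing and bounded in absolute value by one. With $g(w)=w\varphi(w)+I(w>z)$, monotonicity gives, for all real $w$ and $\delta$,

$$|\varphi(w)-\varphi(w-\delta)-\delta\varphi'(w)|\le\delta\,(g(w)-g(w-\delta)).$$

Inserting this in (28) and interchanging $Z_j$ and $Z_j'$ once more, we obtain

$$|P(F\le z)-\Phi(z)|\le\mathrm E|1-T/2|+\mathrm E[T^*g(F)]\le\tfrac12\mathrm E|T-2|+2\mathrm E|T^*|. \tag{29}$$

Let $V$ be $T$ or $T^*$, and let $p=\kappa/2\in(1,2)$. The von Bahr–Esseen inequality [1] bounds the $p$-th absolute moment of a sum of martingale differences by twice the sum of their $p$-th absolute moments. With Jensen's inequality, it gives

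$$\mathrm E|V-\mathrm E[V]|^p\le2\sum_l\mathrm E|V-V^l|^p.$$

Here

$$|V-V^l|\le\sum_j|u_j|\delta_{jl}+\sum_j|\Delta_j^l|\,|u_j-u_j^l|.$$

By symmetry, the last sum has the same distribution as $\sum_j|\Delta_j|\,|u_j-u_j^l|$. Also $|u_j-u_j^l|\le\mathrm E[\delta_{jl}|\mathcal F_j]$. Set

$$\alpha_j=|u_j|+|\Delta_j|,\qquad w_{jl}=\delta_{jl}+\mathrm E[\delta_{jl}|\mathcal F_j],$$

$$A_l=\sum_jw_{jl},\qquad A_j'=\sum_lw_{jl}.$$

Then $\mathrm E|V-V^l|^p\le c\,\mathrm E[(\sum_j\alpha_jw_{jl})^p]$. By Jensen's inequality and $A^{p-1}\alpha^p\le A^{\kappa-1}+\alpha^{\kappa-1}$,

$$\sum_l\Big(\sum_j\alpha_jw_{jl}\Big)^p\le\sum_{j,l}A_l^{p-1}\alpha_j^pw_{jl}\le\sum_lA_l^\kappa+\sum_j\alpha_j^{\kappa-1}A_j'.$$

Both $\|\alpha_j\|_\kappa$ and $\|A_j'\|_\kappa$ are at most $2\Gamma_\kappa$. The dual form of Doob's inequality [11] states that

$$\Big\|\sum_j\mathrm E[\xi_j|\mathcal F_j]\Big\|_\kappa\le\kappa\Big\|\sum_j\xi_j\Big\|_\kappa$$

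for nonnegative $\xi_j$, so $\|A_l\|_\kappa\le(1+\kappa)\Gamma_\kappa$. Hölder's inequality now yields $\mathrm E|V-\mathrm E[V]|^p\le cN\Gamma_\kappa^\kappa$, and the lemma follows from (29). □

## 6. Proofs

### 6.1. Proof of Theorems 1, 2 and 3

Lemma 6 and (23) give (9). In particular, $\omega=N^{-1/4}\|D_1\|_2\lesssim1$. Observe that

$$N\,\mathrm E[D_1^2]=N^{3/2}\omega^2\qquad\text{and}\qquad1+\frac\kappa4-\kappa t_0=-\gamma.$$

Hence (24) implies

$$\frac{N(N\|v\|_\kappa)^\kappa}{(N\,\mathrm E[D_1^2])^{\kappa/2}}\lesssim N^{-\gamma}\omega^{\kappa(\Lambda-1)}\lesssim N^{-\gamma}. \tag{30}$$

Together with Lemma 6, this proves (10) and Theorem 1.

We turn to Theorem 2 and write $\sigma^2=\mathrm{Var}[F_N]$. The Efron–Stein inequality [9], Lemma 6 and (24) give

$$\sigma^2\le\frac12\sum_j\mathrm E[\Delta_j^2]\lesssim N\,\mathrm E[D_1^2].$$

Under the assumed lower bound on $\sigma^2$, Lemma 6 and (30) give

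$$N\Gamma_\kappa^\kappa/\sigma^\kappa\lesssim N^{-\gamma}\omega^{\kappa(\Lambda-1)}\lesssim N^{-\gamma}. \tag{31}$$

We distinguish two cases.

*Small degrees: $\mathrm E[D_1^2]\le N^{3\gamma}$.* Then $\omega\le N^{-1/4+3\gamma/2}\le N^{-0.17}$. We have $2\gamma/\kappa>0.034$ and $2(\Lambda-1)>0.12$, so Lemma 7 and (31) yield

$$\mathcal K[F_N]\lesssim N^{-2\gamma/\kappa}\omega^{2(\Lambda-1)}\le N^{-0.054}\le N^{-\gamma}.$$

*Large degrees: $\mathrm E[D_1^2]>N^{3\gamma}$.* In this case $F_N$ is close to a sum of independent variables. Take the Hoeffding decomposition $F_N=\sum_{A\subset\{1,\ldots,N\}}F^A$ into orthogonal terms, and write it as

$$F_N-\mathrm E[F_N]=\sum_jg(Z_j)+R_N,\qquad g(Z_j)=\mathrm E[\Delta_j|Z_j].$$

For $j\ne l$, orthogonality gives $\mathrm E[\delta_{jl}^2]=4\sum_{A\ni j,l}\mathrm E[(F^A)^2]$. By Lemma 6,

$$\mathrm E[R_N^2]\le\sum_{j<l}\mathrm E[\delta_{jl}^2]\lesssim N.$$

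Thus $\mathrm E[R_N^2]/\sigma^2\lesssim N^{-3\gamma}$. The variance of $\sum_jg(Z_j)/\sigma$ differs from one by this same quantity.

The Berry–Esseen theorem with moments of order $2<\kappa\le3$ [17, Chapter V] bounds the Kolmogorov distance of a standardized independent sum by a constant times the sum of the $\kappa$-th absolute moments of its centered summands. Since $\|g(Z_1)\|_\kappa\le\Gamma_\kappa$, (31) gives

$$\mathcal K\Big[\sum_jg(Z_j)\Big]\lesssim N^{-\gamma}.$$

Adding $R_N/\sigma$ increases the distance to $\Phi$ by at most

$$N^{-\gamma}+P(|R_N|>N^{-\gamma}\sigma)\lesssim N^{-\gamma},$$

by Chebyshev's inequality. This proves Theorem 2.

For Theorem 3, note that $F_N=NS_N$ is a local statistic. Given $\Xi_N$, it is a quadratic form in independent outputs. By (A4), the coefficient $A_{jj}$ of $Y_j^2$ is at least $D_j/c_W$. The conditional variance is at least the sum of the variances of the projections onto the individual outputs. Thus, for suitable $\Xi_N$-measurable $b_j$, (A3) gives

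$$\mathrm{Var}[F_N|\Xi_N]\ge\sum_j\mathrm{Var}[A_{jj}Y_j^2+b_jY_j|\Xi_N]\ge\frac{c_0}{c_W^2}\sum_jD_j^2. \tag{32}$$

Taking expectations verifies the variance condition of Theorem 2. That theorem and (9) complete the proof. □

### 6.2. Proof of Theorems 4 and 5

If $m$ is constant, then

$$NS_N^\times=\sum_ir_i^2+\sum_{j<l}A_{jl}r_jr_l,$$

with $\Xi_N$-measurable coefficients. A summand of (8) contributes to $A_{jl}$ at most once, and only if $j,l\in\{i,N[i,1],N[i,2]\}$. Hence $|A_{jl}|\le N$ always, and $|A_{jl}|\le G_{jl}$ on the event $\mathcal E$ in the proof of Lemma 6 with $K=2$.

The products $r_jr_l$ are conditionally orthogonal. By (27), with the exceptional event treated as in Lemma 6,

$$\mathrm E\Big[\Big(\sum_{j<l}A_{jl}r_jr_l\Big)^2\Big]=\sum_{j<l}\mathrm E[A_{jl}^2r_j^2r_l^2]\lesssim N.$$

As $\mathrm{Var}[\sum_ir_i^2]\le cN$, Theorem 4 follows.

For Theorem 5, standardize the $J$ independent block estimates by their common mean and variance. The coverage event is a quadratic inequality in these standardized variables. When all but one of them are held fixed, its solution set is an interval or the complement of an interval. Replacing that variable by a standard normal therefore changes the probability by at most $2\mathcal K[S_N]$. After $J$ replacements, the probability is exactly $1-\alpha$. The coverage error is at most $2J\mathcal K[S_N]$, and Theorem 3 applies. □

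### 6.3. Proof of Theorem 6

Only the lower bounds remain. We pass to the limit $n\to\infty$ with $N$ fixed, as in the high-dimensional limits of [14, 15]. Take the inputs to be centered. By the multivariate central limit theorem, the variables

$$\frac{n-\|X_j\|^2}{\sqrt{2n}},\qquad\frac{X_i^TX_j}{\sqrt n}\quad(i<j)$$

converge jointly to independent standard normal variables $g_j$ and $g_{ij}=g_{ji}$. The nearest neighbor graph thus converges in distribution to the graph in which $i$ selects the index $j\ne i$ maximizing $g_{ij}+g_j/\sqrt2$.

There are finitely many graphs. Choose $n_0(N)$ so that for $n\ge n_0(N)$ each of them has at least half its limiting probability. Lower bounds on probabilities of events concerning the degrees may then be proved in the limit model.

Put $z=\sqrt{2\ell}$. We use $1-\Phi(bz)\approx N^{-b^2}$ for fixed $b>0$, and $N(1-\Phi(z))\to0$. Fix $0<b<1$ and let $p_b=1-\Phi(bz)$. Define

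$$\mathcal J=\Big\{i\ge2:\ \max_{j\ne1,i}(g_{ij}+g_j/\sqrt2)<qz\Big\}.$$

Each score has variance $q^2$. A union bound and Markov's inequality show that, with probability tending to one, $|\mathcal J|\ge N/2$ and $\max_{j\ge2}g_j<z$.

The variables $g_{i1}$ are independent of $\mathcal J$. Hence, with probability tending to one, at least $Np_b/4$ indices $i\in\mathcal J$ also have $g_{i1}\ge bz$. None of these events involves $g_1$. If in addition $g_1\ge\sqrt2(q-b)z$, all these indices select the index $1$. Therefore the event

$$\mathcal A_1=\Big\{D_1\ge Np_b/4,\quad g_1\ge\sqrt2(q-b)z,\quad\max_{j\ge2}g_j<z\Big\}$$

satisfies

$$P(\mathcal A_1)\gtrsim N^{-2(q-b)^2}. \tag{33}$$

It follows that $\mathrm E[D_1^k]\gtrsim N^{k(1-b^2)-2(q-b)^2}$. The choice $b=2q/(k+2)$ gives the exponent $k(k-1)/(k+2)$. With $k=2$, Theorem 3 gives $\mathrm{Var}[S_N]\approx N^{-1/2}$.

Finally, fix $0<b<1/2$. Then $\sqrt2(q-b)>1$, so $\mathcal A_1$ and its analogues for the other indices are disjoint. By (33),

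$$P\Big(\max_jD_j\ge Np_b/4\Big)\gtrsim N^{1-2(q-b)^2}.$$

Return to dimension $n\ge n_0(N)$ and write $F_N=NS_N$. Given $\Xi_N$, the variable $F_N-\mathrm E[F_N]$ is a quadratic polynomial in Gaussian outputs. By (12) and (32),

$$P\Big(|F_N-\mathrm E[F_N]|\ge c\max_jD_j\ \Big|\ \Xi_N\Big)\ge\frac12.$$

Now $\mathrm{Var}[F_N]\lesssim N^{3/2}$, whereas $Np_b\approx N^{1-b^2}$ and $1-b^2>3/4$. Thus, for some $\epsilon>0$ depending on $b$,

$$P\Big(|F_N-\mathrm E[F_N]|>N^\epsilon\sqrt{\mathrm{Var}[F_N]}\Big)\gtrsim N^{1-2(q-b)^2}.$$

The corresponding normal probability is smaller than any power of $1/N$, so $\mathcal K[S_N]\gtrsim N^{1-2(q-b)^2}$. Letting $b$ increase to $1/2$ finishes the proof, because

$$2\Big(q-\frac12\Big)^2-1=\frac52-\sqrt6=\gamma.\qquad\square$$
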